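# A sharp Lieb–Thirring inequality for integral difference equations and $2\times2$ hyperbolic systems with proportional couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a distributed delay term must be to produce many characteristic roots with given real parts. For a scalar integral difference equation with one pointwise delay $\tau$, coefficient $\xi$ and real kernel $N\in L^2(0,\tau)$, we prove that $\tau\|N\|^2\ge\sum\Phi_\xi(\tau\operatorname{Re}s)$. The sum runs over all roots, and the weight $\Phi_\xi$ is explicit. We construct smooth kernels showing that no continuous nonnegative weight exceeding $\Phi_\xi$ at any point is admissible. For $|\xi|<1$, this gives the maximal number of unstable roots asymptotically for large kernels, with the exact constant; for $\xi=0$ it is $\tau\|N\|^2/\ln2$. Both statements follow from corresponding results for $2\times2$ hyperbolic systems whose two real in-domain couplings are proportional. For roots to the right of an explicit abscissa, the bound extends to matrix equations, independently of the dimension.

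## 1. Introduction

Linear hyperbolic systems with dissipative boundary conditions can be destabilized by in-domain couplings. Lyapunov functions give sufficient conditions for this not to happen [3]. Another approach uses backstepping to replace the system by an integral difference equation (IDE) [1, 4]. For two equations, its characteristic function is

$$\Delta(s)=1-\xi e^{-s\tau}-\int_0^\tau N(\nu)e^{-s\nu}\,d\nu. \tag{1}$$

Balogoun, Auriol, Boussaada and Mazanti [2] adapted the Stépán–Hassard method to (1). For $|\xi|<1$, they note that each half-plane $\operatorname{Re}s\ge s_0>\tau^{-1}\ln|\xi|$ contains finitely many roots [2, Lemma 3]. When $\Delta(0)>0$ and no root is imaginary, they express the number $\Gamma$ of unstable roots through the zeros of $\operatorname{Re}\Delta(i\omega)$ [2, Theorem 2]. These results apply to one kernel at a time. They leave open how many roots a kernel of given size can create, and how far it can move them.

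Bounds on sums over eigenvalues by an integral of the coefficients are called Lieb–Thirring inequalities, and several are known for related problems. The Zakharov–Shabat trace formula [11] bounds the sum of the growth rates for symmetric couplings without boundary reflection. Korotyaev [6] bounded sums over Dirac resonances. Lunyov and Malamud [7] estimated eigenvalue deviations for Dirac-type boundary value problems, uniformly on balls of potentials. For polynomials, Totik and Varjú showed that $k$ zeros on the unit circle raise the supremum norm of a monic polynomial of degree $n$ by a factor $1+ck/n$; see [10].

In this paper, we find the best possible inequality for the real parts of the roots of (1). For real $N\in L^2(0,\tau)$, it reads

$$\sum_{\Delta(s)=0}\Phi_\xi(\tau\operatorname{Re}s)\le\tau\int_0^\tau N^2,\qquad \Phi_\xi(t)=(1+\xi^2)\ln\frac{1+e^{2t}}{1+\xi^2}-2\xi^2(t-\ln|\xi|), \tag{2}$$

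where the last term is omitted if $\xi=0$. Conversely, any finite list of real parts, each repeated many times, can be approximately realized with asymptotic equality in (2). We prove both facts more generally for hyperbolic systems with proportional couplings, directly in terms of the couplings. To our knowledge, neither the optimal weight nor the resulting counting constants were known.

Section 2 introduces the system, the weight and a discretization. Section 3 proves the inequality (Theorem 1), its optimality (Theorem 2) and a matrix version (Theorem 3). Section 4 compares them with earlier estimates, and Section 5 concludes.

**Notation.** Roots are counted with multiplicity. We write $\|\cdot\|$ for the $L^2$ norm of a function, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot\rangle$ for the mean over the unit circle, and $x_+=\max(x,0)$. All coefficients and couplings are real.

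## 2. Problem description

### 2.1 System under consideration

Let $\lambda,\mu>0$, $q,\rho\in\mathbb R$ and $\sigma^\pm\in L^2(0,1)$, and consider

$$\begin{aligned}&u_t+\lambda u_x=\sigma^+(x)v,&&v_t-\mu v_x=\sigma^-(x)u,\\&u(t,0)=qv(t,0),&&v(t,1)=\rho u(t,1).\end{aligned} \tag{3}$$

Set $\tau=1/\lambda+1/\mu$. Substituting $(u,v)=e^{st+sx/\mu}(U,V)$ shows that the eigenvalues of (3) are the roots of the entire function $\Delta(s)=V(1)-\rho U(1)$, where

$$U'=-\tau sU+\frac{\sigma^+}{\lambda}V,\qquad V'=-\frac{\sigma^-}{\mu}U,\qquad (U,V)(0)=(q,1). \tag{4}$$

Variation of constants and dominated convergence give $\Delta(s)\to1$ as $s\to+\infty$, so $\Delta\not\equiv0$.

For continuous couplings and $q\ne0$, this is the function (1) of [2], with $\xi=q\rho$ and $N$ bounded. Indeed, the backstepping transform sends $e^{sx/\mu}(U,V)$ to $(qe^{-sx/\lambda},e^{sx/\mu})$, and the boundary condition at $x=1$ then gives (1). Conversely, direct integration of (4) shows that every kernel $N$ arises from

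$$\sigma^+=0,\qquad\sigma^-(x)=\mu\tau N(\tau x)/q. \tag{5}$$

We call the couplings *proportional* if

$$\sigma^+=\lambda a\,\sigma,\qquad\sigma^-=\mu b\,\sigma, \tag{6}$$

with constants $(a,b)\neq(0,0)$ and $\sigma\in L^2(0,1)$. This class contains all constant couplings and all one-way couplings (5). We call $\|\sigma\|^2$ the *coupling energy*.

### 2.2 Objective and methodology

We look for the largest weight $\Phi$ such that $\sum\Phi(\tau\operatorname{Re}s)\le\|\sigma\|^2$ for all $\sigma$. Informally, a root with $\tau\operatorname{Re}s=t$ needs a round-trip gain $e^t$, which is the product of two effective reflection coefficients. The cost of changing the left one from $|q|$ to $e^x$ will turn out to be

$$F_{a,b,q}(x)=\int_0^{|q|}\frac{4y(\ln y-x)_+}{(a+by^2)^2}\,dy+\int_{|q|}^\infty\frac{4y(x-\ln y)_+}{(a+by^2)^2}\,dy\in[0,\infty]. \tag{7}$$

We therefore define

$$\Phi(t)=\inf_{x+y=t}\big\{F_{a,b,q}(x)+F_{b,a,\rho}(y)\big\}. \tag{8}$$

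The function $F=F_{a,b,q}$ is convex and vanishes exactly where $e^x=|q|$. Put $c=a+bq^2$. If $c=0$, then $F$ takes no values other than $0$ and $\infty$. If $c\ne0$, it is finite exactly on the open interval

$$\mathcal I=\{x:(a+be^{2x})/c>0\}.$$

On this interval $F''=4e^{2x}/(a+be^{2x})^2$. Hence $F-\psi$ is affine, where

$$\psi(x)=\frac{\ln|a+be^{2x}|}{ab}\ \ (ab\ne0),\qquad \psi(x)=\frac{e^{2x}}{a^2}\ \ (b=0),\qquad \psi(x)=\frac{e^{-2x}}{b^2}\ \ (a=0).$$

In particular, if $abc\ne0$, then

$$F(x)=\frac1{ab}\ln\frac{a+be^{2x}}{c}-\frac{2q^2}{ac}(x-\ln|q|),\qquad x\in\mathcal I, \tag{9}$$

the last term being omitted if $q=0$.

**Lemma 1.** *The infimum (8) is attained. The function $\Phi$ is convex in $t$ and jointly lower semicontinuous in $(a,b,q,\rho,t)$. It vanishes exactly where $e^t=|q\rho|$, is nondecreasing for $e^t\ge|q\rho|$, and is continuous at every $t$ with $0<\Phi(t)<\infty$.*

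*Proof.* By Fatou's lemma, (7) is jointly lower semicontinuous. Restricting the integral to $[Y,Y+1]$, with $Y>|q|$, shows that $F(x)\to\infty$ as $x\to+\infty$, locally uniformly in the parameters. Thus a bound on the sum in (8) confines $(x,y)$ to a compact set, locally uniformly in $(a,b,q,\rho,t)$. This gives attainment and lower semicontinuity, and identifies the zeros.

An infimal convolution of nonnegative convex functions is convex. Monotonicity follows from convexity if $q\rho\neq0$. If $q\rho=0$, it holds because one of the two functions in (8) is nondecreasing. Finally, if $0<\Phi(t)<\infty$, one of these two functions has a nonempty open domain. Then $\Phi$ is finite, and hence continuous, near $t$. ∎

### 2.3 Associated polynomial recursion

For $g\in L^2(0,\ell)$ and $p\in\mathbb C$, let $(U,V)(y,p)$ solve

$$U'=-pU+agV,\qquad V'=-bgU,\qquad(U,V)(0)=(q,1). \tag{10}$$

Its discrete counterpart, with data $(a,b,q)$ and real coefficients $f_1,f_2,\dots$, is

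$$U_k=zU_{k-1}+af_kV_{k-1},\qquad V_k=V_{k-1}-bf_k\,zU_{k-1},\qquad(U_0,V_0)=(q,1). \tag{11}$$

This is the Szegő recursion of nonlinear Fourier analysis [9]. The polynomials $U_k,V_k$ have degree at most $k$. Moreover $V_k(0)=1$, and the coefficient of $z^k$ in $U_k$ is $q$. With $\gamma_k=1+abf_k^2$, expansion gives

$$bU_k(z)U_k(z')+aV_k(z)V_k(z')=\gamma_k\big(bzz'U_{k-1}(z)U_{k-1}(z')+aV_{k-1}(z)V_{k-1}(z')\big). \tag{12}$$

When $1+abf^2>0$, we put $\mathcal E(f)=\ln(1+abf^2)/(ab)$, read as $f^2$ if $ab=0$.

The passage from (11) to (10) is standard; see for instance [8]. We need it under weak convergence.

**Lemma 2.** *Let $h=\ell/n$. For each $n$, consider (11) with data $(a_n,b_n,q_n)\to(a,b,q)$ and coefficients $f_1,\dots,f_n$ depending on $n$. Let $g_n=f_k/h$ on $((k-1)h,kh]$. If $g_n\rightharpoonup g$ in $L^2(0,\ell)$, then $(U_n,V_n)(e^{-hp})\to(U,V)(\ell,p)$ locally uniformly in $p$.*

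*Proof.* Let $Y_k=(U_k,V_k)^T(e^{-hp})$. For $p$ in a compact set,

$$Y_k-Y_{k-1}=\left[\begin{pmatrix}-hp&a_nf_k\\-b_nf_k&0\end{pmatrix}+O(h^2+h|f_k|)\right]Y_{k-1}.$$

Since $\|g_n\|$ is bounded, the $Y_k$ are uniformly bounded and $|Y_k-Y_j|\le C|(k-j)h|^{1/2}$. For fixed $p$, their piecewise affine interpolants are therefore relatively compact in the uniform norm. Summing the displayed relation and using $g_n\rightharpoonup g$, we see that every limit solves the integral form of (10). Uniqueness gives convergence for each $p$, and Vitali's theorem makes it locally uniform. ∎

## 3. Main results

### 3.1 A lower bound for the coupling energy

We use the inequalities of Weyl and Horn [5, Section 3.3]. Let $A,B$ be invertible $n\times n$ matrices with singular values $e^{x_j}$ and $e^{y_j}$, both in decreasing order. Let $e^{t_j}$ be the moduli of the eigenvalues of $AB$. Then $(t_j)$ is majorized by $(x_j+y_j)$, with equal total sums. Consequently,

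$$\sum_j\varphi(t_j)\le\sum_j\varphi(x_j+y_j)\quad\text{for every convex }\varphi\colon\mathbb R\to[0,\infty]. \tag{13}$$

We will factor the discrete round-trip map into two reflection matrices. The next lemma gives an exact sum rule for the singular values of each factor.

Assume $\gamma_1,\dots,\gamma_{n-1}>0$. Let $\eta_k=(\gamma_1\cdots\gamma_k)^{-1/2}$, with $\eta_0=1$, and normalize $(\hat U_k,\hat V_k)=\eta_k(U_k,V_k)$. With $\mathbf z=(1,z,\dots,z^{n-1})^T$, define real $n\times n$ matrices by

$$\mathbf U\mathbf z=\big(\hat U_k(z)\big)_{k=0}^{n-1},\qquad\mathbf V\mathbf z=\big(z^{n-1-k}\hat V_k(z)\big)_{k=0}^{n-1}.$$

**Lemma 3.** *If $abq(a+bq^2)\ne0$, then $\mathbf U$ and $\mathbf V$ are invertible, and the singular values $e^{x_j}$ of $R=\mathbf U\mathbf V^{-1}$ satisfy*

$$\sum_{j=1}^nF_{a,b,q}(x_j)=\sum_{k=1}^{n-1}(n-k)\,\mathcal E(f_k).$$

*Proof.* The matrix $\mathbf U$ is triangular with diagonal $q\eta_k$. After reversal of its columns, $\mathbf V$ is triangular with diagonal $\eta_k$. Hence

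$$\sum_jx_j=n\ln|q|,\qquad(\det\mathbf V)^{-2}=\prod_{k=1}^{n-1}\gamma_k^{\,n-k}. \tag{14}$$

Put $\zeta=zz'$, $\alpha_k=b\hat U_k(z)\hat U_k(z')$ and $\beta_k=a\hat V_k(z)\hat V_k(z')$. By (12), $\alpha_k+\beta_k=\zeta\alpha_{k-1}+\beta_{k-1}$. Multiply by $1+\zeta+\dots+\zeta^{n-1-k}$ and sum over $1\le k\le n-1$. Since $\alpha_0+\beta_0=c$, we obtain the Christoffel–Darboux type identity

$$\sum_{k=0}^{n-1}\big(\alpha_k+\zeta^{n-1-k}\beta_k\big)=c\,(1+\zeta+\dots+\zeta^{n-1}).$$

Comparing coefficients gives $b\mathbf U^T\mathbf U+a\mathbf V^T\mathbf V=cI$, that is,

$$c^{-1}(aI+bR^TR)=(\mathbf V\mathbf V^T)^{-1}.$$

The right-hand side is positive definite, so every $x_j$ lies in $\mathcal I$. Taking determinants and using (9) and (14) gives the claim. ∎

**Theorem 1.** *For all $q,\rho\in\mathbb R$ and all proportional couplings (6),*

$$\sum_{\Delta(s)=0}\Phi(\tau\operatorname{Re}s)\le\|\sigma\|^2. \tag{15}$$

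*Proof.* We first prove a discrete inequality and then pass to the limit.

*Factorization of the round-trip map.* Assume

$$abq\rho\,(a+bq^2)(b+a\rho^2)\ne0,\qquad\gamma_1,\dots,\gamma_{n-1}>0. \tag{16}$$

The polynomial $D=V_{n-1}-\rho zU_{n-1}$ has degree $n$, and $D(0)=1$. Let $z_1,\dots,z_n$ be its roots, and write $\equiv$ for congruence modulo $D$. The companion matrix $C$, defined by $z\mathbf z\equiv C\mathbf z$, has eigenvalues $z_j$.

Let $\tilde R$ be the matrix of Lemma 3 for the data $(b,a,\rho)$ and the reversed coefficients $f_{n-1},\dots,f_1$. Set

$$P_j=z^j\hat V_{n-1-j},\qquad Q_j=z^{j+1}\hat U_{n-1-j},\qquad0\le j\le n-1.$$

Inverting (11) gives, for $j\ge1$,

$$P_j=\gamma_{n-j}^{-1/2}(zP_{j-1}+bf_{n-j}Q_{j-1}),\qquad Q_j=\gamma_{n-j}^{-1/2}(Q_{j-1}-af_{n-j}zP_{j-1}).$$

This is the normalized recursion that defines $\tilde R$. Moreover $(P_0,Q_0)\equiv Q_0\cdot(\rho,1)$. By linearity, $\tilde R\,(z^{n-1-j}Q_j)_j\equiv(P_j)_j$.

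Let $J$ be the permutation matrix that reverses the coordinates. The last congruence reads $z^n\tilde RJ\mathbf U\mathbf z\equiv J\mathbf V\mathbf z$. Since $z^n\mathbf z\equiv C^n\mathbf z$, and congruent polynomials of degree less than $n$ are equal, we get $\tilde RJ\mathbf UC^n=J\mathbf V$. Therefore

$$(J\tilde RJ)\,R=\mathbf VC^{-n}\mathbf V^{-1}.$$

*The discrete inequality.* Let $e^{x_j}$ and $e^{y_j}$ be the ordered singular values of $R$ and $\tilde R$. By (13), (8) and Lemma 3,

$$\sum_{j=1}^n\Phi(-n\ln|z_j|)\le\sum_{j=1}^n\big(F_{a,b,q}(x_j)+F_{b,a,\rho}(y_j)\big)=n\sum_{k=1}^{n-1}\mathcal E(f_k). \tag{17}$$

Indeed, $\mathcal E(f_k)$ receives the weight $n-k$ from $R$ and the weight $k$ from $\tilde R$.

*Passage to the limit.* Now let the parameters be arbitrary. Choose $(a_n,b_n,q_n,\rho_n)\to(a,b,q,\rho)$ satisfying the first condition of (16). Put $f_k=\int_{(k-1)/n}^{k/n}\sigma$ for $k<n$, and $f_n=0$. Then $n\sum f_k^2\le\|\sigma\|^2$. Hence (16) holds for large $n$, and the right-hand side of (17) is at most $(1+o(1))\|\sigma\|^2$.

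Here $D=V_n-\rho_nU_n$ and $g_n\to\sigma$ in $L^2$. By Lemma 2, $D(e^{-\tau s/n})\to\Delta(s)$ locally uniformly. Fix a finite family of roots of $\Delta$. By Hurwitz's theorem, it is the limit of families of roots of $D(e^{-\tau s/n})$. On a fixed disc, $s\mapsto z=e^{-\tau s/n}$ is injective for large $n$, and $-n\ln|z|=\tau\operatorname{Re}s$. Since $\Phi\ge0$, inequality (17) and joint lower semicontinuity bound the sum over this finite family by $\|\sigma\|^2$. Taking the supremum over finite families proves (15). ∎

### 3.2 Couplings that attain the bound asymptotically

We build a reflector near each end of the interval, with prescribed reflection moduli on prescribed frequency bands and with nearly minimal energy.

When $c=a+bq^2\ne0$, define

$$\Omega=\{w\in\mathbb R:\ q^2+aw>0,\ 1-bw>0\},\qquad X(w)=\frac12\ln\frac{q^2+aw}{1-bw}.$$

Then $X$ is a diffeomorphism from $\Omega$ onto $\mathcal I$, with inverse $w=(e^{2x}-q^2)/(a+be^{2x})$. The point $0$ belongs to $\Omega$ if $q\ne0$, and is an endpoint of $\Omega$ if $q=0$.

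The next lemma adapts the Schur algorithm and the nonlinear Plancherel identity [9] to the data $(a,b,q)$.

**Lemma 4.** *Let $c\ne0$, and let $w$ be a real even trigonometric polynomial of degree at most $n$ with values in $\Omega$. There are real numbers $q'\ne0$ and $f_1,\dots,f_n$, with $qq'\ge0$ and $\gamma_k>0$, such that the solution of (11) with data $(a,b,q')$ satisfies*

$$\ln\left|\frac{U_n}{V_n}(e^{i\theta})\right|=X(w(\theta)),\qquad\ln|q'|=\langle X(w)\rangle,\qquad\sum_{k=1}^n\mathcal E(f_k)\le\big\langle F_{a,b,q}(X(w))\big\rangle.$$

*Proof.* By the Fejér–Riesz theorem, $1-bw=|P|^2$ and $q^2+aw=|Q|^2$ on the unit circle, with real polynomials $P,Q$ of degree at most $n$ having no zeros in the closed unit disc. Choose their signs so that $P(0)>0$ and $qQ(0)\ge0$. Set

$$V_n=\frac{P}{P(0)},\qquad U_n(z)=\frac{z^nQ(1/z)}{P(0)},\qquad q'=\frac{Q(0)}{P(0)}.$$

Then $\langle\ln|V_n|\rangle=0$ and $\langle\ln|U_n|\rangle=\ln|q'|$, and the first two identities hold.

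*Construction of the coefficients.* For $k=n$, the following properties hold.

- The real polynomials $U_k,V_k$ have degree at most $k$, $V_k(0)=1$, and the coefficient of $z^k$ in $U_k$ is $q'$.
- On the unit circle, $a|V_k|^2+b|U_k|^2$ is a constant with the sign of $c$.
- If $ab<0$ and $ac>0$, then $V_k\ne0$ on $|z|\le1$. If $ab<0$ and $bc>0$, then $U_k\ne0$ on $|z|\ge1$.

Suppose they hold for some $k\ge1$, and let $v$ be the coefficient of $z^k$ in $V_k$. The $k$th Fourier coefficient of the constant above is $av+bq'U_k(0)=0$. So there is a real $f_k$ with $U_k(0)=af_k$ and $v=-bq'f_k$.

If $ab\ge0$, then $\gamma_k\ge1$. If $ab<0$ and $ac>0$, the maximum principle gives $|b||U_k/V_k|^2<|a|$ on $|z|\le1$. At $z=0$, this says $|ab|f_k^2<1$. Hence $\gamma_k>0$, and $V_k+bf_kU_k\ne0$ on $|z|\le1$. If $ab<0$ and $bc>0$, then likewise $|a||V_k/U_k|^2<|b|$ on $|z|\ge1$, including $z=\infty$, where $V_k/U_k=-bf_k$. Hence $\gamma_k>0$, and $U_k-af_kV_k\ne0$ on $|z|\ge1$.

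In every case, the polynomials

$$U_{k-1}=\frac{U_k-af_kV_k}{\gamma_kz},\qquad V_{k-1}=\frac{V_k+bf_kU_k}{\gamma_k}$$

satisfy the recursion in (11). They have the three properties at level $k-1$, the second by (12). The process ends with $(U_0,V_0)=(q',1)$.

*Computation of the energy.* We claim that

$$\sum_k\mathcal E(f_k)=\langle\psi(X(w))\rangle-\psi(\ln|q'|). \tag{18}$$

If $ab\ne0$, (12) gives $a|V_n|^2+b|U_n|^2=(a+bq'^2)\prod\gamma_k$ on the circle, and (18) follows from $\langle\ln|V_n|\rangle=0$. If $b=0$, then $V_n=1$ and $U_n=q'z^n+a\sum f_kz^{n-k}$. If $a=0$, then $U_n=q'z^n$ and $V_n=1-bq'\sum f_kz^k$. In these two cases, (18) is Parseval's identity.

Since $F-\psi$ is affine on $\mathcal I$ and $\ln|q'|=\langle X(w)\rangle\in\mathcal I$, we may replace $\psi$ by $F=F_{a,b,q}$ in (18). The lemma follows from $F\ge0$. ∎

**Lemma 5.** *Let $F=F_{a,b,q}$ be finite at $x_1,\dots,x_r$, let $0<\delta<1/2$, and set*

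$$K_j=\{\omega\in\mathbb R:\ j-1+\delta\le|\omega|/\pi\le j-\delta\}.$$

*For every sufficiently large $\ell$, there is $g\in C_c^\infty(0,\ell)$ with $\|g\|^2<\sum_jF(x_j)+\delta$ for which the solution of (10) satisfies*

$$(UV)(\ell,i\omega)\ne0,\qquad\left|\,\ln\left|\frac UV(\ell,i\omega)\right|-x_j\right|<\delta\qquad(\omega\in K_j,\ 1\le j\le r).$$

*Proof.* If $c=0$, then $e^{x_j}=|q|$ for all $j$, and $g=0$ works. Assume $c\ne0$.

Put $w_j=X^{-1}(x_j)$, and let $\Lambda$ be the convex hull of $0,w_1,\dots,w_r$. The function $G=F\circ X$, with $G(0)=0$, is Lipschitz on $\Lambda$, say with constant $C$. This is clear if $q\neq0$. If $q=0$, it follows from $G(w)=-\ln(1-bw)/(ab)$, read as $w/a$ when $b=0$.

Let $W_0=w_j$ on $\{j-1<|\omega|/\pi<j\}$ for $1\le j\le r$, and $W_0=0$ elsewhere. Let $W$ be its convolution with the Fejér kernel $(1-\cos\ell\omega)/(\pi\ell\omega^2)$. As $\ell\to\infty$, $W\to W_0$ in $L^1$ and uniformly on each $K_j$. Fix $\ell$ so large that

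$$\frac C{2\pi}\|W-W_0\|_{L^1}\le\frac\delta2,\qquad W(K_j)\subset\Omega,\qquad|X(W)-x_j|<\delta\ \text{ on }K_j.$$

For $h=\ell/n<1/r$, define

$$w^{(n)}(\theta)=\sum_{k\in\mathbb Z}W\Big(\frac{\theta+2\pi k}{h}\Big).$$

The Fourier transform of $W$ is supported in $[-\ell,\ell]$, so $w^{(n)}$ is an even trigonometric polynomial of degree at most $n$. It is an average of the periodization of $W_0(\cdot/h)$ against an almost everywhere positive density. Its values therefore lie in $\Lambda$. If $q=0$ they are nonzero, because all $w_j$ then have the sign of $a$. Thus $w^{(n)}$ takes values in $\Omega$. Moreover $\langle|w^{(n)}|\rangle=O(h)$, and $w^{(n)}(h\omega)\to W(\omega)$ because $W(\omega)=O(\omega^{-2})$.

Apply Lemma 4 to $w^{(n)}$, obtaining $q'_n$ and $f_1,\dots,f_n$. Then $q_n'\to q$. For $q\ne0$, this holds because $X$ is Lipschitz on $\Lambda$ and $X(0)=\ln|q|$. For $q=0$, Jensen's inequality gives $(q_n')^2\le\langle e^{2X(w^{(n)})}\rangle=O(h)$. Furthermore,

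$$\sum_k\mathcal E(f_k)\le\langle G(w^{(n)})\rangle\le h\sum_jG(w_j)+\frac{Ch}{2\pi}\|W-W_0\|_{L^1}\le h\Big(\sum_jF(x_j)+\frac\delta2\Big).$$

In particular $\max_k|f_k|\to0$, so $\mathcal E(f_k)=(1+o(1))f_k^2$ uniformly in $k$. The step functions of Lemma 2 therefore satisfy $\limsup\|g_n\|^2\le\sum F(x_j)+\delta/2$. A subsequence converges weakly to some $g$ obeying the same bound. By Lemma 2,

$$(1-bW(\omega))\,|U(\ell,i\omega)|^2=(q^2+aW(\omega))\,|V(\ell,i\omega)|^2.$$

On $K_j$ both coefficients are positive, and $(U,V)$ never vanishes as a vector. Hence $UV\ne0$ and $\ln|U/V|=X(W)$ there. All the required inequalities are strict, so they persist when $g$ is approximated in $L^2$ by an element of $C_c^\infty(0,\ell)$. ∎

**Theorem 2.** *Fix $a,b,q,\rho,\lambda,\mu$. Let $\Phi$ be finite at $t_1,\dots,t_r$, and let $\varepsilon>0$. For every sufficiently large integer $m$, there is $\sigma\in C_c^\infty(0,1)$ with*

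$$\|\sigma\|^2\le m\Big(\sum_{j=1}^r\Phi(t_j)+\varepsilon\Big)$$

*such that the system (3), (6) has $mr$ distinct eigenvalues $s_{j,k}$, $1\le j\le r$, $1\le k\le m$, satisfying $|\tau\operatorname{Re}s_{j,k}-t_j|<\varepsilon$.*

*Proof.* Write $t_j=x_j+y_j$, with $(x_j,y_j)$ attaining (8), and fix a small $\delta>0$. Apply Lemma 5, with a common $\ell$, to the data $(a,b,q)$ and the points $x_j$, and to the data $(b,a,\rho)$ and the points $y_j$. Call the resulting functions $g_0$ and $g_1$, extended by zero. For $L>2\ell$, set

$$g(y)=g_0(y)+g_1(L-y),\qquad\sigma(x)=Lg(Lx).$$

Then $\|\sigma\|^2\le L(\sum\Phi(t_j)+2\delta)$.

*Form of the characteristic function.* Let $p=\tau s/L$. Let $(U,V)$ solve (10) on $[0,L]$. Let $(\tilde U,\tilde V)$ solve it with the data $(b,a,\rho)$ and the coefficient $g(L-\cdot)$. Differentiation shows that

$$V(y)\tilde V(L-y)-U(y)\tilde U(L-y)$$

does not depend on $y$. At $y=L$ it equals $\Delta(s)$. Evaluating it at $y=\ell$, and using $g=0$ on $[\ell,L-\ell]$, we get

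$$\Delta(s)=A(p)-e^{-Lp}B(p),\qquad A(p)=(V\tilde V)(\ell,p),\qquad B(p)=e^{2\ell p}(U\tilde U)(\ell,p).$$

The entire functions $A$ and $B$ do not depend on $L$. On $iK_j$ they do not vanish, and $\big|\ln|B/A|-t_j\big|<2\delta$.

*Location of the roots.* Enclose the $2r$ segments forming the sets $iK_j$ in the interiors of thin disjoint closed rectangles, independent of $L$. Near each rectangle, $B/A=e^\phi$ with $\phi$ holomorphic and $|\operatorname{Re}\phi-t_j|<2\delta$. Let $k$ be an integer such that $2\pi ik/L$ lies on the corresponding segment. For $L$ large, uniformly in $k$, the map

$$p\mapsto\frac{2\pi ik+\phi(p)}{L}$$

is a contraction of the rectangle into itself. Its fixed point gives a root of $\Delta$ with $\tau\operatorname{Re}s=L\operatorname{Re}p=\operatorname{Re}\phi(p)$. Different integers $k$ give different fixed points.

The set $K_j$ contains at least $L(1-2\delta)-2$ points of the form $2\pi k/L$. Take $L=(m+2)/(1-2\delta)$. The theorem follows by choosing first $\delta$ small and then $m$ large. ∎

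**Corollary 1.** *Consider (3), (6) with $a,b,q,\rho,\lambda,\mu$ fixed.*

1. *A continuous function $\varphi\colon\mathbb R\to[0,\infty)$ satisfies $\sum\varphi(\tau\operatorname{Re}s)\le\|\sigma\|^2$ for all $\sigma$ if and only if $\varphi\le\Phi$.*
2. *Let $e^{\tau s_0}>|q\rho|$. At most $\|\sigma\|^2/\Phi(\tau s_0)$ roots satisfy $\operatorname{Re}s\ge s_0$. If $\Phi(\tau s_0)<\infty$, the maximal number of roots with $\operatorname{Re}s>s_0$, subject to $\|\sigma\|^2\le E$, is $(1+o(1))E/\Phi(\tau s_0)$ as $E\to\infty$.*

*Both statements remain true if $\sigma$ is restricted to $C_c^\infty(0,1)$.*

*Proof.* The first statement follows from Theorem 1 and from Theorem 2 with $r=1$. The upper bound in the second follows from Theorem 1 and Lemma 1. For the lower bound, apply Theorem 2 with $t_1=\tau s_0+\varepsilon$ and $m=\lfloor E/(\Phi(t_1)+\varepsilon)\rfloor$. Then let $\varepsilon\to0$, using the continuity in Lemma 1. ∎

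### 3.3 Application to integral difference equations

**Corollary 2.** *Inequality (2) holds for all $\xi\in\mathbb R$ and all real $N\in L^2(0,\tau)$. For each $\xi$, the weight $\Phi_\xi$ is the largest continuous nonnegative one with this property. If $|\xi|<1$, the number $\Gamma$ of roots of (1) with positive real part satisfies*

$$\Gamma\le\frac{\tau\|N\|^2}{\kappa(\xi)},\qquad\kappa(\xi)=(1+\xi^2)\ln\frac2{1+\xi^2}+\xi^2\ln\xi^2, \tag{19}$$

*with $\kappa(0)=\ln 2$. The maximum of $\Gamma$ subject to $\tau\|N\|^2\le E$ is $(1+o(1))E/\kappa(\xi)$ as $E\to\infty$, even among smooth kernels.*

*Proof.* By (5), the function (1) corresponds to $(a,b,q,\rho)=(0,1,1,\xi)$ and $\sigma(x)=\tau N(\tau x)$. Thus $\|\sigma\|^2=\tau\|N\|^2$. From (7),

$$F_{0,1,1}(x)=e^{-2x}-1+2x,\qquad F_{1,0,\xi}(y)=e^{2y}-\xi^2-2\xi^2(y-\ln|\xi|). \tag{20}$$

The minimum in (8) is attained at $e^{-2x}=(1+\xi^2)/(1+e^{2t})$ and equals $\Phi_\xi(t)$. Since $\kappa(\xi)=\Phi_\xi(0)$, Corollary 1 applies. ∎

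**Remark 1.** Through its backstepping kernel, every system (3) with continuous couplings, $q\ne0$ and $|q\rho|<1$ satisfies (19), whether or not the couplings are proportional. By (5), the constant is optimal within this class for each choice of $q,\rho,\lambda,\mu$.

The same constant holds for matrix equations.

**Theorem 3.** *Let $\Xi\in\mathbb R^{d\times d}$ have spectral norm at most $\xi$, where $\xi\ge0$, and let $N\in L^2((0,\tau),\mathbb R^{d\times d})$. The roots of $\det\big(I-\Xi e^{-s\tau}-\int_0^\tau N(\nu)e^{-s\nu}d\nu\big)$ satisfy*

$$\sum_{e^{\tau\operatorname{Re}s}\ge\xi}\Phi_\xi(\tau\operatorname{Re}s)\le\tau\int_0^\tau\|N(\nu)\|_F^2\,d\nu.$$

*Proof.* The case $\xi=0$ follows by letting $\xi\downarrow0$, so assume $\xi>0$. Choose invertible matrices $\Xi_n\to\Xi$ of norm at most $\xi$. Put $N_k=\int_{(k-1)\tau/n}^{k\tau/n}N$ for $1\le k<n$. Let $z_j$ be the roots of

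$$D_n(z)=\det\Big(I-\Xi_nz^n-\sum_kN_kz^k\Big).$$

Advancing the recurrence $Z_j=\Xi_nZ_{j-n}+\sum_kN_kZ_{j-k}$ by $n$ steps is a linear map with eigenvalues $z_j^{-n}$. Its matrix is $A^{-1}B$, where

$$A=I-T_-,\qquad B=\operatorname{diag}(\Xi_n,\dots,\Xi_n)+T_+.$$

Here $T_-$ has $N_k$ on its $k$th block subdiagonal, and $T_+$ has $N_k$ on its $(n-k)$th block superdiagonal. Therefore

$$\|T_-\|_F^2+\|T_+\|_F^2=n\sum_k\|N_k\|_F^2\le\tau\int_0^\tau\|N\|_F^2.$$

Let $e^{x_j}$ be the ordered singular values of $A^{-1}$. Since $\det A=1$ and $\|A\|_F^2=nd+\|T_-\|_F^2$, (20) gives $\sum F_{0,1,1}(x_j)=\|T_-\|_F^2$.

The contraction $\Xi_n/\xi$ is the upper left block of an orthogonal $2d\times2d$ matrix $O$. Form $\tilde B$ from $B$ by replacing $\Xi_n$ with $\xi O$ and padding each $N_k$ with zeros. Then $|\det\tilde B|=\xi^{2nd}$ and $\|\tilde B\|_F^2=2nd\xi^2+\|T_+\|_F^2$. So its ordered singular values $e^{y_j}$ satisfy $\sum F_{1,0,\xi}(y_j)=\|T_+\|_F^2$. They dominate those of the submatrix $B$.

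The function $\varphi(t)=\Phi_\xi(\max(t,\ln\xi))$ is convex, nondecreasing and at most $\Phi_\xi$. By (13) and (8),

$$\sum_j\varphi(-n\ln|z_j|)\le\sum_{j=1}^{nd}\varphi(x_j+y_j)\le\|T_-\|_F^2+\|T_+\|_F^2.$$

Finally, $D_n(e^{-\tau s/n})$ converges locally uniformly to the characteristic determinant, which tends to $1$ as $s\to+\infty$. Hurwitz's theorem concludes the proof as in Theorem 1. ∎

## 4. Comparison with other estimates

**Small-gain conditions.** If $\int_0^\tau|N|<1-|\xi|$, then (1) has no root with $\operatorname{Re}s\ge0$. An estimate of this kind underlies the explicit criterion of [4]. In particular, such a root requires $\tau\|N\|^2\ge(1-|\xi|)^2$. For $0\le\xi<1$, equality is attained by the constant kernel $(1-\xi)/\tau$. One might expect every further root to cost as much as the first. Corollary 2 and Table 1 show that this is false, and give the correct asymptotic cost.

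| $\xi$ | $0$ | $0.25$ | $0.5$ | $0.75$ |
|---|---|---|---|---|
| First root, $(1-\xi)^2$ | $1$ | $0.5625$ | $0.25$ | $0.0625$ |
| Asymptotically per root, $\kappa(\xi)$ | $0.6931$ | $0.4988$ | $0.2409$ | $0.0621$ |

*Table 1. Least value of $\tau\|N\|^2$ per root in the closed right half-plane.*

**Symmetric couplings.** Let $a=b=1$ and $|q\rho|<1$. Set

$$p_0=\frac1{1+q^2},\qquad p_1=\frac{\rho^2}{1+\rho^2},\qquad H(p)=-p\ln p-(1-p)\ln(1-p).$$

By (9), the minimum defining $\Phi(0)$ is attained at $(1+e^{2x})^{-1}=(p_0+p_1)/2$. The optimal linear bound on the number of unstable eigenvalues is therefore

$$\Gamma\le\frac{\|\sigma\|^2}{2H\big(\frac{p_0+p_1}2\big)-H(p_0)-H(p_1)}.$$

If moreover $q=\rho=0$ and $\lambda=\mu=1$, the roots correspond to the eigenvalues and resonances of the Zakharov–Shabat system with a real potential supported in $[0,1]$. The trace formula of [11] gives $4\sum(\operatorname{Re}s)_+\le\|\sigma\|^2$, which does not bound the number of eigenvalues. Theorem 1 strengthens it to

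$$2\sum\ln\big(1+e^{2\operatorname{Re}s}\big)\le\|\sigma\|^2.$$

Such a potential therefore carries at most $\|\sigma\|^2/\ln4$ solitons, and the constant is sharp.

**Dirac resonances.** For $a=-b=1$, $q=\rho=0$ and $\lambda=\mu=1$, the roots are, up to a rotation, the resonances of a self-adjoint Dirac operator. Korotyaev [6] bounds $\sum|s-1|^{-p}$, $p>1$, in terms of the $L^1$ norm and the support of a complex potential. His weight stays bounded as a resonance approaches the imaginary axis. For real $L^2$ potentials, Theorem 1 gives

$$-2\sum\ln\big(1-e^{2\operatorname{Re}s}\big)\le\|\sigma\|^2,$$

with an optimal weight that diverges there.

**Estimates on balls of potentials.** For $q\rho\ne0$, the results of [7, (1.15)–(1.16)] bound the $\ell^2$ distance between the perturbed and unperturbed eigenvalues, after finitely many are discarded. Both the constant and the number of discarded eigenvalues depend on the radius of the ball. Those results allow general complex couplings and also control imaginary parts. Theorem 1 concerns real parts and real proportional couplings only. In that setting it discards no eigenvalue, holds for couplings of any size, and is optimal.

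## 5. Conclusion

We determined the asymptotically least energy needed to place many characteristic roots at given abscissas, for scalar IDEs with one pointwise delay and for $2\times2$ systems with proportional couplings. This gives a sharp quantitative form, for $L^2$ kernels, of the finiteness statement in [2]. It also gives the exact asymptotic maximum of the number $\Gamma$ computed there.

For non-proportional couplings, our bound is expressed through the kernel $N$, not through $\sigma^\pm$. The extremal couplings concentrate near the endpoints, so they do not identify the best constants under an $L^\infty$ constraint. Equations with several pointwise delays are not covered.

## References

[1] J. Auriol and F. Di Meglio. An explicit mapping from linear first order hyperbolic PDEs to difference systems. *Systems Control Lett.* 123, 2019.

[2] I. Balogoun, J. Auriol, I. Boussaada and G. Mazanti. A novel necessary and sufficient condition for the stability of $2\times2$ first-order linear hyperbolic systems. arXiv:2412.13929.

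[3] G. Bastin and J.-M. Coron. *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*. Birkhäuser, 2016.

[4] D. Bou Saba, F. Bribiesca-Argomedo, J. Auriol, M. Di Loreto and F. Di Meglio. Stability analysis for a class of linear $2\times2$ hyperbolic PDEs using a backstepping transform. *IEEE Trans. Automat. Control* 65, 2020.

[5] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[6] E. Korotyaev. Global estimates of resonances for 1D Dirac operators. arXiv:1211.0714.

[7] A. A. Lunyov and M. M. Malamud. Stability of spectral characteristics and Bari basis property of boundary value problems for $2\times2$ Dirac type systems. arXiv:2012.11170.

[8] D. Suragan. The nonlinear Hausdorff–Young inequality. arXiv:2608.15895.

[9] T. Tao and C. Thiele. Nonlinear Fourier analysis. arXiv:1201.5129.

[10] V. Totik. Polynomials with zeros and small norm on curves. *Proc. Amer. Math. Soc.* 140, 2012.

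[11] V. E. Zakharov and A. B. Shabat. Exact theory of two-dimensional self-focusing and one-dimensional self-modulation of waves in nonlinear media. *Soviet Phys. JETP* 34, 1972.
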